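# Accurate Community Sensing without Informed Priors: The Peer Truth Serum with Bayesian Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence guarantee of the Peer Truth Serum assumes that agents have informed priors and satisfy a rational update property. We replace these assumptions by an exact criterion: the public map converges to the true distribution if and only if the reports have asymptotically no regret against honesty. We apply it to Bayesian agents who arrive one at a time and share a prior unknown to the center. Against an honest reference, every equilibrium converges. The expected Kullback–Leibler error after $T$ reports is $O(\log T/T)$, which is tight, and $O(1/T)$ if the true probabilities are bounded away from zero. If the prior is smooth and agents see all past maps but no side information, almost surely only finitely many agents lie. Without an honest reference, these guarantees hold in an exact equilibrium, provided that payments are delayed polynomially and vanishing noise is added to the map.

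**Index Terms**—Mechanism design, peer prediction, community sensing, social learning.

## 1 INTRODUCTION

A center that builds a pollution map from privately operated sensors cannot check the readings it receives. Faltings, Li and Jurca [1] addressed this problem with the Peer Truth Serum (PTS). An agent sends a single value, and is paid for matching a reference value in inverse proportion to the probability that the public map gives to it. Their main result (Propositions 1–4 of [1]) says that agents are truthful when the map is close to their priors, and that otherwise they lie in a way that moves the map toward the truth.

The result needs two assumptions. A reading must raise the probability of the observed value by a larger factor than that of any other value. Also, priors must be *informed*: before measuring, agents must already know on which side of the map the truth lies, for every value and at every update. The second assumption is particularly strong, since finding this out is the purpose of sensing.

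We show that both assumptions can be dropped when agents reason about the map by Bayes' rule. The payment function is unchanged throughout. Our results are the following.

- For any sequence of reports, the map converges exactly when the reports do not lose on average against honesty (Proposition 1). This makes no assumption about beliefs.
- For any common prior and any finite side information, every equilibrium against an honest reference converges, at a rate that is tight in the worst case (Proposition 2 and Section 6.2). One hidden trusted reading can serve as the reference for all agents.
- If the common prior is smooth, past maps are visible and there is no side information, then almost surely all but finitely many reports are truthful (Proposition 3).
- With no trusted data, a delayed reference and vanishing noise give an equilibrium with the same guarantees (Proposition 4). With undelayed peers and no noise, there is a strict equilibrium that converges, under a non-degeneracy condition and the information assumptions of Proposition 3 (Proposition 5).

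Section 2 defines the setting and Section 3 reviews earlier schemes. Sections 4 and 5 treat honest and strategic references. Section 6 gives examples.

## 2 THE SETTING

We consider one location with pollution levels $V=\{1,\dots,N\}$, $N\ge2$. Readings follow a fixed unknown distribution $Q$. Agents $t=1,2,\dots$ are risk-neutral and act once each. Agent $t$ obtains a reading $o_t$ at no cost, drawn from $Q$ independently of the past, and sends a report.

The center keeps a histogram $H_t$, starting from any counts $H_1(v)\ge1$. After agent $t$ it sets $H_{t+1}=H_t+e_{s_t}$, where $e_v$ is a unit vector. The *entry* $s_t$ is the agent's report unless stated otherwise. The total count is $n_t=n_1+t-1\ge t+1$, and the public map is $R_t=H_t/n_t$.

*Definition 1 ([1]):* The Peer Truth Serum pays agent $t$ the amount $1/R_t(v)$ if her report and the reference value $q_t$ both equal $v$, and $0$ otherwise.

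Positive affine scaling of the payments does not affect our results.

The information $I_t$ of agent $t$ consists of $R_t$, a fixed selection of earlier maps, her reading, and *side information* $x_t$ with finitely many possible values, such as a visible traffic jam. The agents are *Bayesian*: they share a prior on $Q$, the readings and the side information, none of which is affected by reports. Given $Q,x_1,\dots,x_t,o_1,\dots,o_{t-1}$, the reading $o_t$ has law $Q$. The center does not know the prior. We write

$$Pr_t(v)=E[Q(v)\mid I_t].$$

Side information lets agents differ both in their beliefs before measuring and in how they update them.

The reference is *honest* if $q_t$ has law $Q$ given $Q$, $I_t$ and the agent's report. This is the case of a truthful reference considered in [1]. It also holds if all agents are scored against one trusted reading that they cannot see. With an honest reference, an equilibrium is a profile in which every agent maximizes $Pr_t(v)/R_t(v)$.

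For use in Section 5 we analyze a slightly larger class of profiles. Let $\delta_t=n_t^{-4}$.

*Definition 2:* A profile is *nearly optimal* if, for every $t$:

1. the report maximizes $(Pr_t(v)+d_t(v))/R_t(v)$ for some $I_t$-measurable vector $d_t$ with $E\|d_t\|_\infty\le\delta_t$; and
2. the entry equals the report, except that with a fixed probability $\eta_t\le\delta_t$, independently of everything else, it is replaced by a uniformly random level.

Every equilibrium with an honest reference is nearly optimal, with $d_t=0$ and $\eta_t=0$. Ties may be broken in any way, including at random.

We measure the error of the map by

$$\mathrm{KL}_t=\sum_vQ(v)\ln\frac{Q(v)}{R_t(v)},\qquad \chi_t^2=\sum_v\frac{Q(v)^2}{R_t(v)}-1 .$$

## 3 INCENTIVE SCHEMES FOR OBTAINING ACCURATE MAPS

### 3.1 Mechanisms with a public histogram

Peer prediction [6] elicits single values when the center knows the agents' beliefs. Jurca and Faltings [3] replaced this knowledge by a public histogram, an approach that led to the PTS [1]. Faltings, Jurca and Radanovic [2] prove that the PTS is asymptotically accurate for a common prior that is informed or already close to the map. They also prove that no mechanism in their class is asymptotically accurate for unconstrained priors and heterogeneous self-predicting updates. That impossibility treats beliefs as arbitrary inputs. It does not apply here, because Bayes' rule ties beliefs to the data.

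### 3.2 Mechanisms that learn the payments

The strongest guarantee we know for single-value reports without informed priors is that of Radanovic and Faltings [4]. Their center runs a bandit algorithm over a grid of payment functions, and there is a strict equilibrium with $O(\log T)$ expected lies. The grid must be finer than the region of truthful payments, so the center needs a lower bound on its size. Agents hold fixed beliefs and do not learn from reports. Their matching lower bound concerns that model. Han et al. [7] also learn peer prediction payments online. Our center needs no information about beliefs and only counts reports.

### 3.3 Markets and social learning

Agents who learn from each other's discrete actions may stop using their own signals [10]. Prices can prevent such cascades [11], and so can rewards for unpopular actions in binary models [12]. In the PTS the map acts as a price. Its interpretation as a linearized logarithmic market scoring rule [9] is due to [2], and underlies our first potential function. The link between expected payments and $\chi^2$ appears in Section 5.2 of [1].

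We borrow two further ideas. Srinivasan, Karger and Chen [8] score probability forecasts against a much later forecast, and we use a late reference in Section 5.1. Kamble et al. [5] obtain truthfulness from the Cauchy–Schwarz inequality for agreement probabilities, and we use this inequality in Sections 4.3 and 5.2.

## 4 THE PEER TRUTH SERUM WITHOUT INFORMED PRIORS

### 4.1 Agents with arbitrary beliefs

Given $Q$ and $R_t$, honesty earns $1+\chi_t^2$ on average against an honest reference, whereas the value $s_t$ earns $Q(s_t)/R_t(s_t)$. Define the *regret against honesty* by

$$r_t=1+\chi_t^2-\frac{Q(s_t)}{R_t(s_t)},\qquad \mathrm{Reg}_T=\sum_{t\le T}r_t ,$$

and let $C_0=n_1(1+\ln n_1)$.

**Proposition 1:** For every $Q$, every sequence of entries and every $T\ge1$,

$$\mathrm{KL}_{T+1}\le\frac{C_0+2N\ln(T+1)+\mathrm{Reg}_T}{n_T}.\tag{1}$$

Moreover, $R_t\to Q$ if and only if $\limsup_T\mathrm{Reg}_T/T\le0$.

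*Proof:* Let $\psi$ be the digamma function. We use the standard facts that $\psi(h+1)=\psi(h)+1/h$, and that $\kappa(h)=\ln h-\psi(h)$ is decreasing with $0<\kappa(h)<1/h$. Put

$$\Phi_t=\sum_vQ(v)\big[\ln Q(v)-\psi(H_t(v))+\psi(n_t)\big],\qquad U_t=(n_t-1)\Phi_t .$$

Then $U_1\le C_0$, and

$$\Phi_{t+1}-\Phi_t=\frac1{n_t}-\frac{Q(s_t)}{H_t(s_t)}=\frac{r_t-\chi^2_t}{n_t}.$$

Since $U_{t+1}=n_t\Phi_{t+1}$, this gives the identity

$$U_{t+1}=U_t+\Phi_t-\chi_t^2+r_t.\tag{2}$$

Write $\rho_v=Q(v)/R_t(v)$ and $\varphi(\rho)=\rho-1-\ln\rho\ge0$, with the convention $0\cdot\varphi(0)=0$. We have $\Phi_t=\mathrm{KL}_t+K_t$ and $\chi^2_t=\mathrm{KL}_t+D_t$, where

$$0\le K_t=\sum_vQ(v)\kappa(H_t(v))-\kappa(n_t)\le\frac1{n_t}\sum_v\rho_v,$$

$$D_t=\sum_vQ(v)\varphi(\rho_v)\ge\frac1{n_t}\sum_v\rho_v\varphi(\rho_v).$$

The last inequality uses $H_t(v)\ge1$. As $\ln\rho\le\rho/e$, for any $c\ge0$,

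$$cK_t-D_t\le\frac1{n_t}\sum_v\rho_v\big(c+1-(1-1/e)\rho_v\big)\le\frac{0.4\,(c+1)^2N}{n_t}.\tag{3}$$

Taking $c=1$ shows that $\Phi_t-\chi_t^2\le2N/n_t$. Summing (2) and using $\mathrm{KL}_{T+1}\le\Phi_{T+1}$ proves (1).

If $\limsup\mathrm{Reg}_T/T\le0$, then (1) and Pinsker's inequality give $R_t\to Q$. Conversely, suppose $R_t\to Q$. Then $\chi_t^2\to0$, and $r_t\to0$ along the times with $Q(s_t)>0$. The remaining times have density zero, and $r_t$ is bounded on them. Hence $\mathrm{Reg}_T/T\to0$. □

Since the criterion is necessary, every sufficient condition for convergence implies it, including informedness. The next result shows that it also holds for agents who are not informed.

### 4.2 Bayesian agents

**Proposition 2:** For every common prior and every nearly optimal profile, $R_t\to Q$ almost surely, and

$$E\,\mathrm{KL}_{T+1}\le\frac{C_0+1+2N\ln(T+1)}{n_T}.\tag{4}$$

If $\min_vQ(v)\ge\theta>0$ almost surely, then also

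$$E\,\mathrm{KL}_{T+1}\le\frac{\max\{C_0,\,8N/\theta\}}{n_T}.\tag{5}$$

*Proof:* Let

$$\ell_t=\frac{Pr_t(o_t)}{R_t(o_t)}-\frac{Pr_t(s_t)}{R_t(s_t)}.$$

The agent could have reported $o_t$, and $1/R_t(v)\le n_t$. Definition 2 therefore gives

$$E[\ell_t\mid I_t]\le n_t\big(2\|d_t\|_\infty+\eta_t\big).\tag{6}$$

Given $(Q,R_t)$, the reading has law $Q$, so $E[1+\chi_t^2]=E[Q(o_t)/R_t(o_t)]$. Given $I_t$, the entry is independent of $Q$. Hence $E\,r_t=E\,\ell_t\le3n_t^{-3}$. These bounds sum to less than $1$, so (4) follows from (1).

By (4), $\sum_kE\,\mathrm{KL}_{k^2}<\infty$, so $R_{k^2}\to Q$ almost surely. The map moves by $O(1/k)$ between times $k^2$ and $(k+1)^2$. Thus $R_t\to Q$ almost surely.

For (5), note that

$$\rho\varphi(\rho)\ge\min(1,\rho)\,(\rho\ln\rho-\rho+1).$$

For $\rho\ge1$ this is the inequality $\rho-1/\rho\ge2\ln\rho$, and for $\rho\le1$ it is $2(\rho-1)\ge(1+\rho)\ln\rho$. Apply it to $\rho_v\ge\theta$, multiply by $R_t(v)$ and sum over $v$. This gives $D_t\ge\theta\,\mathrm{KL}_t$. By (3) with $c=3$,

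$$\Phi_t-\chi_t^2+\tfrac\theta2\Phi_t\le\tfrac12(3K_t-D_t)\le3.2\,N/n_t .$$

Substituting into (2) and taking expectations,

$$E\,U_{t+1}\le\Big(1-\frac{\theta}{2(n_t-1)}\Big)E\,U_t+\frac{4N}{n_t}.$$

By induction, $E\,U_t\le\max\{C_0,8N/\theta\}$ for all $t$. □

The order $1/T$ in (5) is the one achieved by truthful reporting. Section 6.2 shows that the logarithm in (4) cannot be removed in general.

### 4.3 Agents eventually report truthfully

An accurate map need not consist of true reports: agents who know $Q$ ignore their readings. We now show that lying stops when $Q$ has to be learned from the readings.

*Definition 3:* A prior is *smooth* if its density on the simplex is proportional to $w(Q)\prod_vQ(v)^{\alpha(v)-1}$, where all $\alpha(v)>0$ and $w$ is positive and continuously differentiable on the closed simplex.

**Proposition 3:** Suppose that the prior is smooth, and that agents see all earlier maps and have no side information. In every nearly optimal profile, almost surely only finitely many reports differ from the readings.

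The proof uses the theorem of Robbins and Siegmund [13]. Let $X_t,\beta_t,u_t,c_t$ be nonnegative and adapted to $(\mathcal F_t)$, with

$$E[X_{t+1}\mid\mathcal F_t]\le(1+\beta_t)X_t+u_t-c_t .$$

Then $\sum c_t<\infty$ almost surely on the event that $\sum\beta_t$ and $\sum u_t$ are finite.

*Proof:* Let $\mathcal F_t$ be generated by $s_1,\dots,s_{t-1}$, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. Let $\sigma_t(s|o)$ be the probability of entry $s$ given $\mathcal F_t$ and $o_t=o$. Put

$$\lambda_t=\max_v\big(1-\sigma_t(v|v)\big),\qquad \bar d_t=E_t\|d_t\|_\infty .$$

We will show that $\sum\lambda_t<\infty$. The idea is to track the gap between the histogram and the agents' beliefs. Optimal lies do not increase its weighted square on average, and lies that conceal a reading reduce it.

*Step 1: the gap.* Let $A_t=\alpha+\sum_{i<t}e_{o_i}$, with total $a_t=O(n_t)$. Given $o_1,\dots,o_{t-1}$, the posterior of $Q$ is the Dirichlet law with parameter $A_t$, reweighted by $w$. Conditioning also on $\mathcal F_t$ does not change it.

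Let $g_v(Q)$ be $Q(v)$ times the derivative of $\ln w$ at $Q$ in the direction $e_v-Q$. This function is bounded, and

$$a_t\,E[Q(v)\mid o_1,\dots,o_{t-1}]=A_t(v)+E[g_v(Q)\mid o_1,\dots,o_{t-1}].\tag{7}$$

To see this, write $Q=ue_v+(1-u)Q'$ with $Q'(v)=0$. Under the Dirichlet law, $u$ has distribution $\mathrm{Beta}(A_t(v),a_t-A_t(v))$ and is independent of $Q'$. The derivative in $u$ of $u^{A_t(v)}(1-u)^{a_t-A_t(v)}w(Q)$ integrates to zero over $[0,1]$. Since $u(1-u)\,\partial_u\ln w=g_v$, this yields (7).

Define

$$Y_t(v)=H_t(v)-E[A_t(v)\mid Q,\mathcal F_t]-g_v(Q)-\tfrac12,\qquad \Psi_t=E_t\sum_v\frac{Y_t(v)^2}{H_t(v)}.$$

Note that $|Y_t(v)|\le Ct$ for a constant $C$. Given $(Q,\mathcal F_t)$, the pair $(o_t,s_t)$ is independent of $A_t$. Averaging (7) at time $t+1$ over the earlier readings therefore gives

$$E[Y_t(v)\mid I_t]=H_t(v)+\mathbf 1[v=o_t]-\tfrac12-a_{t+1}Pr_t(v).\tag{8}$$

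*Step 2: one update.* Let $W=Y_t+e_{s_t}-e_{o_t}$. If $s_t\ne o_t$, then

$$\sum_v\frac{W(v)^2-Y_t(v)^2}{H_t(v)}=\frac{2Y_t(s_t)+1}{H_t(s_t)}-\frac{2Y_t(o_t)-1}{H_t(o_t)}.$$

By (8), the expectation of the left side given $(I_t,s_t)$ is $2a_{t+1}\ell_t/n_t$. This also holds when $s_t=o_t$, since both quantities vanish. By (6), its expectation given $\mathcal F_t$ is at most

$$\varepsilon_t=2a_{t+1}(2\bar d_t+\eta_t).$$

As $E\,\varepsilon_t=O(n_t^{-3})$, we have $\sum n_t\varepsilon_t<\infty$ almost surely.

Next, replace the weights $1/H_t$ by $1/H_{t+1}$. No weight increases. On the event $s_t=o_t=v$ we have $W=Y_t$, and the weight of $v$ falls by $1/(H_t(v)(H_t(v)+1))$. So the replacement lowers the expectation by at least

$$G_t=\sum_v\frac{\sigma_t(v|v)\,E_t[Q(v)Y_t(v)^2]}{H_t(v)(H_t(v)+1)}\ge0 .$$

Finally, let $m_t(v)=P(o_t=v\mid Q,\mathcal F_{t+1})$. Given $(Q,\mathcal F_{t+1})$, the variable $W(v)$ has mean $Y_{t+1}(v)$ and variance $m_t(v)(1-m_t(v))$. Put

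$$\mu_t=E_t\sum_vm_t(v)(1-m_t(v)).$$

Since $H_{t+1}(v)\le n_t$, the three computations combine to give

$$E_t\Psi_{t+1}\le\Psi_t+\varepsilon_t-G_t-\mu_t/n_t.\tag{9}$$

*Step 3: lying conceals readings.* We show that almost surely there is a $c>0$ such that, for all large $t$,

$$\mu_t\ge c\,(\lambda_t-\eta_t).\tag{10}$$

Let $J=E_t[QQ^{\mathsf T}]$. The second-moment matrix of the Dirichlet law is $(A_tA_t^{\mathsf T}+\operatorname{diag}A_t)/(a_t(a_t+1))$. The posterior density given the readings is at least $\min w/\max w$ times the Dirichlet density. Hence $J-\gamma I$ is positive semidefinite, where $\gamma=c_1n_t^{-2}$ and $c_1>0$ is a constant. Because $\sum n_t^2E\,\bar d_t<\infty$, we have $2\bar d_t<\gamma$ for all large $t$.

For such $t$, put $b(v)=J(v,v)-\bar d_t>0$. For $o\ne s$, the Cauchy–Schwarz inequality gives

$$J(o,s)\le\sqrt{(J(o,o)-\gamma)(J(s,s)-\gamma)}\le\sqrt{b(o)b(s)}-(\gamma-\bar d_t)<\sqrt{b(o)b(s)}-\bar d_t .$$

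Suppose that an agent who reads $o$ reports $s\ne o$ with positive probability. Multiplying her optimality condition by $P(o_t=o\mid\mathcal F_t)$ gives

$$\frac{J(o,s)+\bar d_t}{R_t(s)}\ge\frac{b(o)}{R_t(o)},\qquad\text{and so}\qquad\frac{\sqrt{b(s)}}{R_t(s)}>\frac{\sqrt{b(o)}}{R_t(o)}.$$

We can therefore order the levels so that every lie names an earlier level than the reading.

Let $\sigma'(s|o)$ be the law of the report, before any replacement. For each $s$ take the second largest of the numbers $\sigma'(s|o)$, $o\in V$, and let $k$ be the maximum of these over $s$. We claim that $1-\sigma'(v|v)\le Nk$ for all $v$.

This is trivial if $k\ge1/N$. Otherwise we show, by induction along the order, that $\sigma'(s|o)\le k$ whenever $o\ne s$. If this holds for all reports earlier than $s$, then $\sigma'(s|s)\ge1-(N-1)k>k$. At most one of the numbers $\sigma'(s|o)$ exceeds $k$, so the statement holds for $s$ as well. The claim follows.

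As $\sigma_t=(1-\eta_t)\sigma'+\eta_t/N$, there is an $s$ for which the second largest of the numbers $\sigma_t(s|o)$ is at least $(1-\eta_t)k\ge(\lambda_t-\eta_t)/N$. Now

$$\mu_t=E_t\sum_s\frac{\sum_{o\ne o'}Q(o)\sigma_t(s|o)\,Q(o')\sigma_t(s|o')}{\sum_oQ(o)\sigma_t(s|o)},$$

where terms with zero denominator are omitted. Keep only this $s$ and its two largest entries, and bound the denominator by the largest entry. We obtain

$$\mu_t\ge\frac{\lambda_t-\eta_t}{N}\,E_t\big[\min_vQ(v)^2\big].$$

The last factor converges almost surely to a conditional expectation of a positive variable, which is positive. This proves (10).

*Step 4: lies are rare.* Drop $G_t$ from (9) and apply the Robbins–Siegmund theorem. It gives $\sum\mu_t/n_t<\infty$. By (10),

$$\sum_t\lambda_t/t<\infty\quad\text{almost surely.}\tag{11}$$

*Step 5: lies stop.* Let $\Lambda_t=\sum_{i<t}\lambda_i$, and let $B_t$ be the event that

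$$H_t(v)+1>n_tQ(v)+\Lambda_t+t^{2/3}\quad\text{for some }v.$$

We have $P(s_i=v\mid Q,\mathcal F_i)\le Q(v)+\lambda_i$. Azuma's inequality therefore gives $P(B_t)\le Ne^{-c_2t^{1/3}}$ for large $t$, with a constant $c_2>0$.

Put $\xi_t=\min\{1,(\Lambda_t+t^{2/3})/\min_vH_t(v)\}$. Outside $B_t$ we have $Q(v)/(H_t(v)+1)\ge(1-\xi_t)/n_t$. Hence

$$G_t\ge\frac{1-\lambda_t-\xi_t}{n_t}\,\Psi_t-NC^2t^2\,P(B_t\mid\mathcal F_t).$$

Substitute this into (9) and multiply by $n_t$. With $X_t=(n_t-1)\Psi_t$,

$$E_tX_{t+1}\le\Big(1+\frac{\lambda_t+\xi_t}{n_t-1}\Big)X_t+n_t\varepsilon_t+NC^2t^2n_tP(B_t\mid\mathcal F_t)-\mu_t .$$

The two middle terms are almost surely summable. By Proposition 2, $H_t(v)/t\to Q(v)>0$ for every $v$. Also $\sum_t\Lambda_t/t^2\le\sum_i\lambda_i/i$. So (11) implies $\sum(\lambda_t+\xi_t)/(n_t-1)<\infty$.

A second application of the Robbins–Siegmund theorem gives $\sum\mu_t<\infty$, and (10) then gives $\sum\lambda_t<\infty$. Given $Q$ and the past, $s_t\neq o_t$ has probability at most $\lambda_t$. By the conditional Borel–Cantelli lemma, $s_t=o_t$ for all large $t$. Finally, only finitely many reports are replaced, since $\sum\eta_t<\infty$. □

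Thus the map is almost surely within $O(1/t)$ of the map that honest agents would have produced from the same readings. A smooth prior has the same null sets as Lebesgue measure, so this holds for almost every *fixed* $Q$, however misleading the prior is about it.

## 5 REFERENCES FROM STRATEGIC PEERS

We now assume that the center has no trusted data. Agents must take into account that the reference may be a lie.

### 5.1 Scoring against a later map

Let $T_t$ be the least $T\ge t$ for which the right side of (4) is at most $(\delta_t/N)^3$. Then $T_t=O(t^{12}\log t)$, and $T_t$ does not depend on the prior. In the *delayed PTS*, the reference $q_t$ is drawn from the map $R_{T_t+1}$. In addition, the center privately replaces the entry of agent $t$ by a uniformly random level with probability $\eta_t=\delta_t$.

**Proposition 4:** For every common prior, the delayed PTS has an equilibrium that is nearly optimal, and in which every agent plays an exact best response at every information set. In this equilibrium the conclusions of Proposition 2 hold, and so does that of Proposition 3 under its assumptions.

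*Proof:* Each agent has finitely many information sets. We discard those whose side information and reading have prior probability zero. Because of the replacements, all others have positive probability under every profile. The profiles form a countable product of simplices, which is compact and convex in the locally convex space $\mathbb R^{\mathbb N}$.

Fix a profile. Let $E^v$ denote expectation when agent $t$ reports $v$ and all others follow the profile. Put

$$\Delta_t(v)=E^v[R_{T_t+1}(v)-Q(v)\mid I_t].$$

Her true expected payment for $v$ is $(Pr_t(v)+\Delta_t(v))/R_t(v)$. This includes the effect of her report on later agents. Define the truncation

$$d_t=\frac{\delta_t}{\max\{\delta_t,\,E\|\Delta_t\|_\infty\}}\;\Delta_t .$$

Both $Pr_t$ and $d_t$ are continuous functions of the strategies of finitely many agents.

Map each profile to the set of profiles that use, at every information set, only maximizers of $(Pr_t(v)+d_t(v))/R_t(v)$. This correspondence has nonempty convex values and a closed graph. By the Fan–Glicksberg theorem [14], such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. The fixed point is nearly optimal by construction, so it satisfies (4).

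It remains to show that the truncation is inactive. Every value of $s_t$ has conditional probability at least $\delta_t/N$ under the profile. So the law of $Q$ and the entries under $E^v$ has density at most $N/\delta_t$ with respect to their law under the profile. The law of $I_t$ is the same in both cases. By Jensen's and Pinsker's inequalities,

$$E\|\Delta_t\|_\infty\le\sum_v\Big(E^v\big[(R_{T_t+1}(v)-Q(v))^2\big]\Big)^{1/2}\le N\Big(\frac N{\delta_t}\,E\,\mathrm{KL}_{T_t+1}\Big)^{1/2}\le\delta_t .$$

Hence $d_t=\Delta_t$, and every agent maximizes her true expected payment. □

### 5.2 Scoring against a peer in the same round

We finally consider the protocol of [2]. In each round, $M\ge2$ new agents report simultaneously, and each is scored against another agent of that round. All $M$ reports are then added to the histogram. There is no delay and no noise.

**Proposition 5:** Suppose that agents see all earlier maps and have no side information. Suppose that, under the common prior, all $Q(v)$ are almost surely positive and no ratio $Q(u)/Q(v)$ with $u\ne v$ is almost surely constant. Then there is an equilibrium, strict at every history reached with positive probability, in which the map converges to $Q$ almost surely.

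*Proof:* In round $k$, let $R_k$ be the map and $n_k$ the total count. Let $J_k$ be the expectation of $QQ^{\mathsf T}$ given the earlier maps, and let $P_k$ be the distribution proportional to $\sqrt{J_k(v,v)}$. All agents report truthfully if

$$\frac{J_k(o,o)}{R_k(o)}>\frac{J_k(o,s)}{R_k(s)}\quad\text{for all }s\ne o.\tag{12}$$

Otherwise they *pool*: all report the first level that minimizes $R_k(v)/P_k(v)$. Alternating between truthful and pooling rounds follows [2], [4]. In both cases each report is the unique best response, and payments are settled within the round.

The public posterior is the prior reweighted by the positive likelihood of the truthful reports so far. It has the same null sets as the prior, so the Cauchy–Schwarz inequality is strict:

$$J_k(o,s)^2<J_k(o,o)J_k(s,s)\quad\text{for }s\ne o.$$

Thus (12) holds whenever $R_k$ is close enough to $P_k$.

Let $z_k=\max_vR_k(v)/P_k(v)\ge1$. A pooling round leaves $J_k$ and $P_k$ unchanged, and the reported level has $R_k(v)\le P_k(v)$. Hence

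$$z_{k+1}\le\max\Big\{\frac{n_k}{n_k+M}\,z_k,\;1+\frac{M}{n_k\min_vP_k(v)}\Big\}.\tag{13}$$

If pooling continued forever, (13) would give $z_k\to1$, and (12) would eventually hold. So there are infinitely many truthful rounds.

Whether a round is truthful is decided before its readings are drawn. The frequencies in the truthful rounds therefore converge to $Q$, and $Q$ is determined by the public history. By martingale convergence, $J_k\to QQ^{\mathsf T}$ and $P_k\to Q$.

Along truthful rounds, (12) gives $\limsup R_k(o)/R_k(s)\le Q(o)/Q(s)$ for all $o\ne s$, so $R_k\to Q$. One round moves the map by $O(1/n_k)$, so also $z_{k+1}\to1$ along these rounds. Inequality (13) extends this to the intervening pooling rounds. Thus $z_k\to1$ and $R_k\to Q$. □

## 6 EXAMPLES

The examples use an honest reference. Those with two levels start from $H_1=(1,1)$.

### 6.1 Beliefs that violate the earlier assumptions

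Let $Q(1)$ have prior $\mathrm{Beta}(5,1)$ and true value $0.1$. The map starts at $1/2$ and the prior mean is $5/6$, so the prior is not informed. The first two agents report level 1 whatever they read, and move the map the wrong way.

Suppose that $j$ agents have ignored their readings in this way, and that there have been $y_1$ and $y_2$ truthful reports of the two levels. The histogram is $(1+j+y_1,\,1+y_2)$ and the public posterior is $\mathrm{Beta}(5+y_1,\,1+y_2)$. For $j\le4$, an agent who reads 1 reports it. An agent who reads 2 compares

$$\frac{5+y_1}{1+j+y_1}\quad\text{with}\quad\frac{2+y_2}{1+y_2},$$

and is truthful once $j=4$. With ties broken toward the truth, at most four agents ever lie.

The rational update property can fail as well. Let $Q$ be $(0.1,0.1,0.8)$ or $(0.3,0.6,0.1)$ with equal probability. Reading level 1 multiplies the probability of level 1 by $5/4$, but that of level 2 by $19/14$. The failure persists for nearby smooth priors, to which Proposition 3 applies.

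### 6.2 The logarithm in (4) is necessary

Let $Q=(\frac12,\frac12)$ with probability $3/4$, and $Q=(1,0)$ otherwise. In the second case, all agents from a random time $L$ onward are told $Q$, where

$$P(Q=(1,0),\,L>t)=\frac1{4(t+1)}\quad\text{for }t\ge0 .$$

Agents who are told report 1. Let the others report $1,2,1,2,\dots$ regardless of their readings.

An agent $t$ who has not been told assigns probability $\beta\le2/(3n_t)$ to $Q=(1,0)$. When the counts are equal, reporting 1 is optimal. When they are $(h+1,h)$, we have $Pr_t(2)=(1-\beta)/2>R_t(2)$, so reporting 2 is optimal. The profile is thus an equilibrium.

If $Q=(1,0)$, then $\mathrm{KL}_{T+1}\ge R_{T+1}(2)\ge\min(L-1,T)/(2(T+2))$. Therefore

$$E\,\mathrm{KL}_{T+1}\ge\frac1{2(T+2)}\sum_{t=1}^T\frac1{4(t+1)}\ge\frac{\ln(1+T/2)}{8(T+2)} .$$

### 6.3 The common prior cannot simply be dropped

Suppose it is known that odd agents hold the prior $\mathrm{Beta}(3,1)$ for $Q(1)$, and even agents hold $\mathrm{Beta}(1,3)$. Odd agents see $R_t(1)=1/2$ and have $Pr_t(1)\ge3/5$, so they report 1. Even agents see $R_t(1)>1/2$ and have $Pr_t(1)\le2/5$, so they report 2. Nobody learns from the reports, and the map converges to $(\frac12,\frac12)$ for every $Q$.

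## 7 CONCLUSIONS

The accuracy of the Peer Truth Serum is determined by one quantity, the regret of the reports against honesty. Bayesian agents with a common prior keep this regret small when they are scored against an honest reference, because honesty is always one of their options. They need not be informed, and they need not satisfy the rational update property. With a smooth prior, visible history and no side information, the simple histogram update also makes them eventually truthful.

Several limits remain. We treat a fixed distribution and costless readings. Subjective beliefs that are informed but not Bayesian are covered by Proposition 1 only. Proposition 3 gives no bound on the expected number of lies. Propositions 4 and 5 show that good equilibria exist and do not exclude uninformative ones. The delay in Proposition 4 is far too long for practice, and we do not know whether the rates of Proposition 2 can be reached with peers from the same round.

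## REFERENCES

[1] B. Faltings, J. J. Li and R. Jurca. Incentive Mechanisms for Community Sensing. *IEEE Transactions on Computers*, 63(1), 2014.

[2] B. Faltings, R. Jurca and G. Radanovic. Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions. arXiv:1704.05269, 2017.

[3] R. Jurca and B. Faltings. Incentives for Expressing Opinions in Online Polls. In *Proc. ACM EC*, 2008.

[4] G. Radanovic and B. Faltings. Partial Truthfulness in Minimal Peer Prediction Mechanisms with Limited Knowledge. In *Proc. AAAI*, 2018.

[5] V. Kamble, D. Marn, N. Shah, A. Parekh and K. Ramchandran. A Truth Serum for Large-Scale Evaluations. arXiv:1507.07045.

[6] N. Miller, P. Resnick and R. Zeckhauser. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science*, 51:1359–1373, 2005.

[7] Q. Han, D. Simchi-Levi, R. Tan and Z. Zhao. Multi-agent Adaptive Mechanism Design. arXiv:2512.21794, 2025.

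[8] S. Srinivasan, E. Karger and Y. Chen. Self-Resolving Prediction Markets for Unverifiable Outcomes. arXiv:2306.04305.

[9] R. Hanson. Combinatorial Information Market Design. *Information Systems Frontiers*, 5(1), 2003.

[10] S. Bikhchandani, D. Hirshleifer and I. Welch. A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades. *Journal of Political Economy*, 100(5), 1992.

[11] C. Avery and P. Zemsky. Multidimensional Uncertainty and Herd Behavior in Financial Markets. *American Economic Review*, 88(4), 1998.

[12] Contrarian Incentives and Costly Social Learning. arXiv:2508.21446, 2025.

[13] H. Robbins and D. Siegmund. A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[14] I. L. Glicksberg. A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points. *Proc. American Mathematical Society*, 3(1), 1952.
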